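# A Sharp Dimension Condition for Closedness of First-Order Dominance Constraints with Multistage and Multicriteria Mixed-Integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gollmer, Neise and Schultz proved that a first-order dominance constraint with one cost criterion and one stage of mixed-integer linear recourse defines a closed multifunction of the underlying distribution. We extend this theorem to several criteria and stages, with a variable benchmark and without complete recourse. We assume rational constraint matrices, a recession condition on the costs, and a stagewise independent reference distribution. Perturbations converge weakly, in a conditional sense if there are several recourse stages.

Closedness holds if every right-hand side has a density and its dimension exceeds the number of criteria plus the rank of the coupling to the next stage. With one criterion, a stage without such coupling is exempt from both requirements, which recovers the original theorem. For all remaining dimensions we give instances with densities whose feasible set is not closed. The main step is an exact elimination of randomization from mixed-integer recourse decisions.

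## 1 Introduction

Consider a first-stage decision $y_0=x\in X$ followed by $N\ge1$ recourse decisions subject to

$$T_ty_{t-1}+W_ty_t=z_t,\qquad y_t\in Y_t,\qquad t=1,\dots,N. \tag{1}$$

The random vector $z_t\in\mathbb R^{s_t}$ is revealed just before $y_t$ is chosen. Decisions are assessed by $k\ge1$ criteria, collected in the cost vector

$$F=Q_0x+Q_1y_1+\dots+Q_Ny_N\in\mathbb R^k. \tag{2}$$

Throughout, $X\subseteq\mathbb R^m$ is nonempty and closed, and

$$Y_t=\{y\in\mathbb Z^{\bar m_t}\times\mathbb R^{m_t'}:A_ty\ge a_t\}.$$

The matrices $A_t$, $W_t$ and $T_2,\dots,T_N$ are rational, all other data are real, and $T_{N+1}:=0$. We speak of *standard form* if $Y_t=\mathbb Z_+^{\bar m_t}\times\mathbb R_+^{m_t'}$ for all $t$, and of *complete recourse* if $W_tY_t=\mathbb R^{s_t}$ for all $t$. Our assumption on the costs is the following.

**(E)** If real vectors $w_1,\dots,w_N$ satisfy $A_tw_t\ge0$ and $T_tw_{t-1}+W_tw_t=0$ for all $t$, where $w_0=0$, then $\sum_tQ_tw_t\ge0$. This sum vanishes only if $T_{t+1}w_t=0$ for all $t$.

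For $N=k=1$ in standard form, Farkas' lemma shows that (E) is the dual feasibility assumption (A2) of [11].

A *policy* is a sequence of Borel maps $y_t=y_t(z_1,\dots,z_t)$ satisfying (1) almost surely. Given a random benchmark $d\in\mathbb R^k$, we write $F\preceq_1d$ if $\mathbb Eh(F)\le\mathbb Eh(d)$ for all bounded, componentwise nondecreasing Borel functions $h$. With $\mu$ and $\nu$ denoting the laws of $z=(z_1,\dots,z_N)$ and $d$, we study

$$\min\{g(x):x\in C(\mu,\nu)\},\qquad C(\mu,\nu):=\{x\in X:F\preceq_1d\text{ for some policy}\}. \tag{3}$$

Gollmer, Neise and Schultz [11, Proposition 2.1] treat $N=k=1$ in standard form. Under complete recourse and (E), they prove that $C(\cdot,\nu)$ is closed with respect to weak convergence. The second-order analogue appears in [10]. Stability of first-order constraints under discrepancies or metric regularity is studied in [4] and, for linear recourse, in [3]. Multivariate order constraints are considered in [1, 5], and multistage mixed-integer models on scenario trees in [7]. We know of no closedness theorem for (3) with general distributions when $N>1$ or $k>1$.

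These cases pose a difficulty that is absent from [11]. For $N=k=1$ there is a best recourse decision for each realization, so the policy can be replaced by a lower semicontinuous value function. In general no such decision exists. Feasible policies may oscillate faster and faster, and their limit is then randomized.

Randomization can be removed when finitely many expectations are to be preserved [6, 8]. Dominance involves infinitely many, and preserving an entire law is in general impossible on standard probability spaces [17]. It becomes possible if the observation carries atomless information on which the constraints do not depend [13]. In (1), however, every component of $z_t$ enters a constraint.

We show that polyhedral structure can replace such spare information. Let $\rho_t$ be the rank of the columns of

$$L_t:=\begin{pmatrix}T_{t+1}\\Q_t\end{pmatrix}$$

that belong to continuous variables. Thus $\rho_t\le\operatorname{rank}T_{t+1}+k$. Our main result, Proposition 3.2, says that under (E) the multifunction $C$ is closed at $(\mu_1\otimes\dots\otimes\mu_N,\nu)$, in the sense of Section 2, if each stage satisfies one of two conditions:

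**(S1)** $\mu_t$ has a Lebesgue density and $s_t>\rho_t$.

**(S2)** $T_{t+1}=0$, and $\{Q_ty:y\in Y_t,\ W_ty=\xi\}$ has a least element for every $\xi\in W_tY_t$.

For $k=1$ the last stage always satisfies (S2), so the theorem of [11] is a special case.

Section 2 identifies the limits of feasible points. Section 3 removes randomization and derives closedness, existence of solutions, and lower semicontinuity of the optimal value. Section 4 shows that the dimension condition is sharp and that the hypotheses of densities and independence cannot be omitted.

## 2 Structure of Limit Points

We write $\mathbf 1$ for the all-ones vector and $\overset d=$ for equality in law. The following facts will be used.

**(D1)** $F\preceq_1d$ holds if and only if there are $F'\overset d=F$ and $d'\overset d=d$ on a common space with $F'\le d'$ almost surely. The relation is preserved when both sides converge in law [16].

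**(D2)** If $F\preceq_1d$, both are integrable, and $\mathbb E\mathbf 1^\top F\ge\mathbb E\mathbf 1^\top d$, then $F\overset d=d$. This follows from (D1).

**(D3)** For random vectors $\Theta,v$ there is a Borel map $\vartheta$ such that $(\Theta^*,\vartheta(\Theta^*,u))\overset d=(\Theta,v)$ whenever $\Theta^*\overset d=\Theta$ and $u$ is uniform on $[0,1]$ and independent of $\Theta^*$ [15, Lemma 3.22 and Theorem 6.3].

Unless stated otherwise, the reference law is a product $\mu=\mu_1\otimes\dots\otimes\mu_N$. Its perturbations need not be products. For random vectors $z^n$ with laws $\mu^n$, we write $\mu^n\to\mu$ if

$$\mathbb E\,\Big|\mathbb E\big[h(z^n_t)\mid z^n_1,\dots,z^n_{t-1}\big]-\int h\,d\mu_t\Big|\longrightarrow0 \tag{4}$$

for all $t$ and all bounded continuous $h$. If $N=1$, or if all $\mu^n$ are products, this is ordinary weak convergence. In general it is implied by convergence in Hellwig's information topology [14].

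We call $C$ *closed at* $(\mu,\nu)$ if $\mu^n\to\mu$, $\nu^n\to\nu$ weakly, $x^n\in C(\mu^n,\nu^n)$ and $x^n\to x$ together imply $x\in C(\mu,\nu)$.

A *randomized policy* for $x$ is a random vector $(z,y)$ satisfying (1) almost surely, such that each $z_t$ has law $\mu_t$ and is independent of $(z_i,y_i)_{i<t}$. Let $\widetilde C(\mu,\nu)$ be defined as in (3) with randomized policies. Clearly $C(\mu,\nu)\subseteq\widetilde C(\mu,\nu)$.

We begin by bounding the recourse decisions without using future information.

**Lemma 2.1** *Assume (E). There are a constant $\beta$ and Borel maps $\Lambda_t:Y_t\to Y_t$ with*

$$W_t\Lambda_t(y)=W_ty,\qquad T_{t+1}\Lambda_t(y)=T_{t+1}y,\qquad Q_t\Lambda_t(y)\le Q_ty,$$

$$\|\Lambda_t(y)\|\le\beta\,(1+\|W_ty\|+\|T_{t+1}y\|). \tag{5}$$

*Moreover, every solution of (1), with $F^+$ the positive part of its cost vector, satisfies*

$$\|W_ty_t\|+\|T_{t+1}y_t\|\le\beta\,(1+\|x\|+\|z\|+\|F^+\|),\qquad t=1,\dots,N. \tag{6}$$

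**Proof:** The rational cone $K_t=\{w:A_tw\ge0,\ W_tw=0,\ T_{t+1}w=0\}$ is generated by finitely many integer vectors $g_i$. Applying (E) to sequences with a single nonzero member gives $Q_tw\ge0$ on $K_t$.

For $y\in Y_t$ consider the polyhedron

$$P=\{y':A_ty'\ge a_t,\ W_ty'=W_ty,\ T_{t+1}y'=T_{t+1}y\}.$$

It is the sum of $K_t$ and the convex hull of one point from each minimal face. Each minimal face is the solution set of a subsystem taken with equality [19, Chapter 8]. We choose the points of least norm, which depend linearly on the right-hand sides of the finitely many subsystems. Hence $y=p+\sum_i\lambda_ig_i$ with $\lambda_i\ge0$ and a point $p\in P$ obeying a bound of the form (5).

The integer vector $w=\sum_i\lfloor\lambda_i\rfloor g_i$ lies in $K_t$. The point $y-w$ lies in $P\cap Y_t$ and obeys (5) for a suitable $\beta$. Put $\Lambda_t(y)=y-w$ for the first integer vector $w\in K_t$, in a fixed enumeration, with these properties. This map is Borel and has the required properties.

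For (6), let $K$ be the cone of all $(w_1,\dots,w_N)$ that solve the homogeneous system in (E) and satisfy $\sum_tQ_tw_t\le0$. By Hoffman's error bound, the distance of a point from $K$ is at most a constant times its violation of these constraints. For a solution of (1), this violation is at most a constant times $1+\|x\|+\|z\|+\|F^+\|$. By (E), $T_{t+1}w_t=0$ on $K$. This bounds $T_{t+1}y_t$, and then also $W_ty_t=z_t-T_ty_{t-1}$. ∎

The passage to the limit in the next proof follows the idea of [14].

**Proposition 2.2** *Assume (E). If $\mu^n\to\mu$, $\nu^n\to\nu$ weakly, $x^n\in C(\mu^n,\nu^n)$ and $x^n\to x$, then $x\in\widetilde C(\mu,\nu)$.*

**Proof:** We have $x\in X$ because $X$ is closed. Choose policies $y^n$ with costs $F^n\preceq_1d^n$, where $d^n$ has law $\nu^n$. Since $\mathbb P[F^n_i>\eta]\le\mathbb P[d^n_i>\eta]$ for all $i$ and $\eta$, the vectors $(F^n)^+$ are tight. By (4), so are the $z^n$.

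Replace $y_t^n$ by $\Lambda_t(y^n_t)$. The result is again a policy, its cost is no larger, and $(z^n,y^n)$ is now tight by (5) and (6). Along a subsequence it converges in law to some $(z,y)$. The constraints (1) define a closed set of triples $(x,z,y)$, so they hold almost surely in the limit. By (D1), the limiting cost satisfies $F\preceq_1d$.

Let $f$ and $h$ be bounded and continuous. Since $(z^n_i,y^n_i)_{i<t}$ is a function of $z^n_1,\dots,z^n_{t-1}$, condition (4) gives

$$\mathbb E\Big[f\big((z^n_i,y^n_i)_{i<t}\big)\Big(h(z_t^n)-\int h\,d\mu_t\Big)\Big]\longrightarrow0.$$

The same expectation therefore vanishes for $(z,y)$. Thus $z_t$ has law $\mu_t$ and is independent of $(z_i,y_i)_{i<t}$. ∎

Under complete recourse there is a converse. We use the familiar device of hiding random numbers in the fine digits of the observations, see for instance [2].

**Proposition 2.3** *Assume standard form and complete recourse. For every $x\in\widetilde C(\mu,\nu)$ there are product measures $\mu^n\to\mu$ and translates $\nu^n\to\nu$ of $\nu$ such that $x\in C(\mu^n,\nu^n)$ for all $n$.*

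**Proof:** By repeated use of (D3), we may take a feasible randomized policy in which $y_t$ is a Borel function of $(z_i,u_i)_{i\le t}$. Here the $u_i$ are independent uniform variables, independent of $z$.

The continuous columns of $W_t$ have rank $s_t$, since otherwise countably many hyperplanes would cover $W_tY_t=\mathbb R^{s_t}$. Hence $W_t$ has a right inverse $R_t$ whose values have zero integer components. Let $y^\circ_t$ have integer components $0$ and continuous components $\|R_t\|$. There is a constant $\kappa$ such that

$$\delta y^\circ_t+R_te\in Y_t\quad\text{and}\quad\|\delta y_t^\circ+R_te\|\le\kappa\delta\qquad\text{whenever }\|e\|\le\delta .$$

Put $\delta_1=1/n$ and $\delta_t=(1+2\kappa\|T_t\|)\delta_{t-1}$ for $t\ge2$. Partition $\mathbb R^{s_t}$ into half-open cubes $D$ of diameter at most $\delta_t/2$, and map each $D\times[0,1]$ onto $D$ by a Borel isomorphism. This gives a Borel isomorphism $\Gamma_t:\mathbb R^{s_t}\times[0,1]\to\mathbb R^{s_t}$ with $\|\Gamma_t(z,u)-z\|\le\delta_t/2$. Starting from $\tilde y_0=x$, define

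$$\begin{aligned}
\tilde z_t&=\Gamma_t(z_t,u_t)+\delta_tW_ty_t^\circ,\\
e_t&=\Gamma_t(z_t,u_t)-z_t-T_t(\tilde y_{t-1}-y_{t-1}),\\
\tilde y_t&=y_t+\delta_ty^\circ_t+R_te_t .
\end{aligned}$$

Induction gives $\|e_t\|\le\delta_t$, $\tilde y_t\in Y_t$ and $\|\tilde y_t-y_t\|\le\kappa\delta_t$. Substitution gives $T_t\tilde y_{t-1}+W_t\tilde y_t=\tilde z_t$.

Since $\tilde z_i$ determines $(z_i,u_i)$, the sequence $\tilde y$ is a policy for the law $\mu^n$ of $\tilde z$. This law is a product. The data and the costs have changed by at most $\kappa'/n$ for a constant $\kappa'$. So $\mu^n\to\mu$, and we can take for $\nu^n$ the law of $d+(\kappa'/n)\mathbf 1$. ∎

**Corollary 2.4** *Assume (E), standard form and complete recourse. Then $C$ is closed at $(\mu,\nu)$ if and only if $C(\mu,\nu)=\widetilde C(\mu,\nu)$.*

## 3 Closedness and Stability

The following statement removes randomization from a single stage. In its application, $\sigma$ will summarize the past.

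**Proposition 3.1** *Let $Y=\{y\in\mathbb Z^{\bar m}\times\mathbb R^{m'}:Ay\ge a\}$. Let $W$ have $s$ rows, and let $L$ be a matrix whose continuous columns have rank less than $s$. Let $(\sigma,y)$ be a random vector with $y\in Y$, put $\xi=Wy$, and let $\lambda$ be the law of $\sigma$. Suppose that $(\sigma,\xi)$ has a density with respect to $\lambda\otimes\mathrm{Leb}$. Then there is a Borel map $\pi$ with values in $Y$ such that*

$$W\pi(\sigma,\xi)=\xi\ \text{ almost surely},\qquad\big(\sigma,L\pi(\sigma,\xi)\big)\overset d=(\sigma,Ly). \tag{7}$$

The proof splits the decision into a discrete choice and a remainder, and treats the two in turn. Step 2 adapts Lindenstrauss' extreme point proof of Lyapunov's convexity theorem and the switching argument of tomography. The underlying fact that a $[0,1]$-valued density can be replaced by an indicator with the same finitely many projections is known from [12].

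**Proof:** *Step 1: local product structure.* Fix the integer components in all possible ways and take the relative interiors of the faces of the resulting polyhedra. This partitions $Y$ into countably many relatively open sets $G$.

If $W$ does not map $\operatorname{aff}G$ onto $\mathbb R^s$, then $\mathbb P[y\in G]=0$, because $\xi$ has a density. Otherwise $W$ has a linear right inverse $R$ with values in the direction space of $G$. These values have zero integer components, so $\operatorname{rank}LR<s$. The map $y'\mapsto(Wy',\,y'-RWy')$ is an affine bijection from $\operatorname{aff}G$ onto $\mathbb R^s\times(\operatorname{aff}G\cap\ker W)$. The image of $G$ is relatively open, hence a countable union of products of relatively open sets.

We thus obtain countably many triples $(R_j,U_j,B_j)$ with

$$WR_j=I,\qquad B_j\subseteq\ker W,\qquad R_jU_j+B_j\subseteq Y,\qquad\ker M_j\ne\{0\}\ \text{ for }M_j:=LR_j,$$

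such that $y$ almost surely lies in some $R_jU_j+B_j$. Let $J$ be the first such index and put $v=y-R_J\xi$. Almost surely,

$$\xi\in U_J,\qquad v\in B_J,\qquad Ly=M_J\xi+Lv. \tag{8}$$

*Step 2: the index.* Let $P$ be the law of $(\sigma,\xi)$ and $p$ its density. Put $\Pi_j(\sigma,\xi)=(\sigma,M_j\xi)$. Let $\mathcal K$ be the set of sequences $(\alpha_j)$ in $L^\infty(P)$ such that $\alpha_j\ge0$, $\sum_j\alpha_j\le1$, $\alpha_j=0$ where $\xi\notin U_j$, and

$$\int(f\circ\Pi_j)\,\alpha_j\,dP=\mathbb E\big[f(\Pi_j(\sigma,\xi))\,1_{\{J=j\}}\big] \tag{9}$$

for all $j$ and all bounded Borel $f$.

The set $\mathcal K$ contains the sequence $\alpha_j=\mathbb P[J=j\mid\sigma,\xi]$. It is convex, and it is a closed subset of a product of weak\* compact balls. By the Krein–Milman theorem it has an extreme point $(\alpha_j)$. Taking $f=1$ in (9) and summing shows that $\sum_j\alpha_j=1$ almost everywhere.

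We claim that the $\alpha_j$ are indicator functions. Otherwise there are indices $i\ne j$, a number $\varepsilon>0$ and a Borel set $D$ of finite positive $\lambda\otimes\mathrm{Leb}$ measure on which $\alpha_i,\alpha_j,p\ge\varepsilon$. Choose nonzero vectors $e\in\ker M_i$ and $e'\in\ker M_j$ of different lengths, and let them act by translation of $\xi$. Translation is continuous in $L^1(\lambda\otimes\mathrm{Leb})$. So, if $e$ and $e'$ are short enough,

$$D_0=D\cap(D-e)\cap(D-e')\cap(D-e-e')$$

has positive measure. The points $0,e,e',e+e'$ are distinct. Restricting $\xi$ to a suitable small ball, we may assume that the four corresponding translates of $D_0$ are disjoint. Then

$$h=1_{D_0}-1_{D_0+e}-1_{D_0+e'}+1_{D_0+e+e'}$$

is nonzero, vanishes outside $D$, and satisfies $|h|\le1$.

The function $f\circ\Pi_i$ is invariant under $e$, and $f\circ\Pi_j$ is invariant under $e'$. Both therefore have integral zero against $h\,d(\lambda\otimes\mathrm{Leb})$. Consequently, replacing $(\alpha_i,\alpha_j)$ on $D$ by

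$$\big(\alpha_i\pm\varepsilon^2h/p,\ \ \alpha_j\mp\varepsilon^2h/p\big)$$

gives two distinct elements of $\mathcal K$ whose midpoint is the extreme point. This contradiction proves the claim.

Let $J^*=J^*(\sigma,\xi)$ be the index with $\alpha_{J^*}(\sigma,\xi)=1$. Then $\xi\in U_{J^*}$ almost surely, and (9) says that

$$\Theta^*:=(J^*,\sigma,M_{J^*}\xi)\ \overset d=\ \Theta:=(J,\sigma,M_J\xi).$$

*Step 3: the remainder.* Choose unit vectors $e_j\in\ker M_j$ and write $\xi=\theta e_{J^*}+\xi^\perp$ with $\xi^\perp\perp e_{J^*}$. On each event $\{J^*=j\}$, the pair $(\sigma,\xi)$ has density $\alpha_jp$. By Fubini's theorem, $\theta$ has a conditional Lebesgue density given $(J^*,\sigma,\xi^\perp)$. Since $\Theta^*$ is a function of this triple, $\theta$ also has a conditional density given $\Theta^*$.

Let $u$ be the conditional distribution function of $\theta$ given $\Theta^*$, evaluated at $\theta$. Then $u$ is uniform on $[0,1]$, independent of $\Theta^*$, and a Borel function of $(\sigma,\xi)$. By (D3) there is a Borel function $v^*$ of $(\sigma,\xi)$ with $(\Theta^*,v^*)\overset d=(\Theta,v)$. In particular, $v^*\in B_{J^*}$ almost surely.

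Put $\pi(\sigma,\xi)=R_{J^*}\xi+v^*$. Almost surely this point lies in $Y$ and is mapped to $\xi$ by $W$. On the exceptional null set we assign any fixed point of $Y$. Finally,

$$(\sigma,L\pi)=(\sigma,M_{J^*}\xi+Lv^*)\overset d=(\sigma,M_J\xi+Lv)=(\sigma,Ly)$$

by (8). ∎

We can now prove the main result.

**Proposition 3.2** *Assume (E). Let $\mu=\mu_1\otimes\dots\otimes\mu_N$, and suppose that each stage satisfies (S1) or (S2). Then, for every probability measure $\nu$ on $\mathbb R^k$, we have $C(\mu,\nu)=\widetilde C(\mu,\nu)$, and $C$ is closed at $(\mu,\nu)$. If $k=1$, every stage with $T_{t+1}=0$ satisfies (S2).*

**Proof:** Suppose that $T_{t+1}=0$ and $\xi\in W_tY_t$. By Lemma 2.1, the minimization of $\mathbf 1^\top Q_ty$ over $\{y\in Y_t:W_ty=\xi\}$ can be restricted to a compact set, so the minimum is attained. This proves the last assertion. The objective, extended by $+\infty$ outside the feasible set, is jointly lower semicontinuous in $(\xi,y)$. Hence there is a Borel selection $\pi_t(\xi)$ of minimizers [18, Example 14.31 and Theorem 14.37]. Under (S2), $Q_t\pi_t(\xi)$ is the least cost vector.

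Let $x\in\widetilde C(\mu,\nu)$, with randomized policy $(z,y)$, and put $\xi_t=z_t-T_ty_{t-1}$. In each stage satisfying (S2), replace $y_t$ by $\pi_t(\xi_t)$. This changes no $\xi_i$ and does not increase the cost. We therefore still have a randomized policy with $F\preceq_1d$. Define the states

$$\sigma_t=\Big(T_{t+1}y_t,\ \sum_{i=0}^tQ_iy_i\Big),\qquad t=0,\dots,N.$$

For every $t\ge1$ there is now a Borel map $\pi_t$ into $Y_t$ such that

$$W_t\pi_t(\sigma_{t-1},\xi_t)=\xi_t\ \text{ a.s.},\qquad\big(\sigma_{t-1},L_t\pi_t(\sigma_{t-1},\xi_t)\big)\overset d=(\sigma_{t-1},L_ty_t). \tag{10}$$

Under (S2), this is the selection just chosen. Under (S1), $z_t$ is independent of $\sigma_{t-1}$, so the conditional law of $\xi_t$ given $\sigma_{t-1}$ is a translate of $\mu_t$. Proposition 3.1 then applies.

Define $y^*$ recursively by $y_0^*=x$ and

$$\xi^*_t=z_t-T_ty^*_{t-1},\qquad y_t^*=\pi_t(\sigma^*_{t-1},\xi_t^*),$$

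where $\sigma^*_t$ denotes the states of $y^*$. Each $y_t^*$ is a Borel function of $z_1,\dots,z_t$.

We show by induction that $y^*$ satisfies (1) almost surely and that $\sigma_t^*\overset d=\sigma_t$. The initial states coincide. Suppose that $\sigma^*_{t-1}\overset d=\sigma_{t-1}$. As $z_t$ is independent of each of these vectors, $(\sigma^*_{t-1},\xi^*_t)\overset d=(\sigma_{t-1},\xi_t)$. By (10), $W_ty^*_t=\xi_t^*$ almost surely and

$$(\sigma^*_{t-1},L_ty^*_t)\overset d=(\sigma_{t-1},L_ty_t).$$

The next state is a fixed function of this pair, which completes the induction.

In particular, the policy $y^*$ has the same cost distribution as $y$. Hence $x\in C(\mu,\nu)$. Closedness now follows from Proposition 2.2. ∎

**Corollary 3.3** *Under the assumptions of Proposition 3.2, the set $C(\mu,\nu)$ is closed. Suppose also that $X$ is compact and $g:X\to\mathbb R$ is lower semicontinuous. Then (3) has an optimal solution whenever it is feasible, and its optimal value $\varphi$ satisfies*

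$$\liminf_n\varphi(\mu^n,\nu^n)\ge\varphi(\mu,\nu)\qquad\text{whenever }\mu^n\to\mu\text{ and }\nu^n\to\nu\text{ weakly}.$$

**Proof:** Constant sequences of measures give closedness of $C(\mu,\nu)$, and existence follows by compactness. For the last claim we argue as in [11, Proposition 2.6]. If the lower limit is less than $+\infty$, pass to a subsequence attaining it along which $1/n$-optimal points $x^n$ converge to some $x$. Then $x\in C(\mu,\nu)$ and $\varphi(\mu,\nu)\le g(x)\le\liminf_ng(x^n)$. ∎

We can also determine the two-stage models that are closed without any restriction on the distribution.

**Corollary 3.4** *Let $N=1$, and assume (E), standard form and complete recourse. Then $C$ is closed at every pair $(\mu,\nu)$ if and only if (S2) holds.*

**Proof:** Sufficiency is Proposition 3.2. For necessity, fix $x\in X$ and $\xi\in\mathbb R^{s_1}$. By Lemma 2.1, the $i$th criterion has a minimizer $y^i$ on $\{y\in Y_1:W_1y=\xi\}$. Let $\mu$ be the point mass at $\xi+T_1x$, and let $\nu$ be the average of the point masses at $Q_0x+Q_1y^i$, $i=1,\dots,k$.

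Then $x\in\widetilde C(\mu,\nu)$, so $x\in C(\mu,\nu)$ by Corollary 2.4. A policy for $\mu$ is a single feasible point $y$. By (D1), $Q_1y\le Q_1y^i$ for all $i$. Thus $Q_1y$ is a least element. ∎

**Remark 3.5** (About the case $N=k=1$.) Here Proposition 3.2 gives [11, Proposition 2.1] for all $\mu$, without complete recourse and with a weakly varying benchmark. The last point rests only on (D1). Remark 2.4 in the preprint of [11] asserts that closedness fails for such benchmarks, but its example tests dominance only at the threshold $0$. There the cost is nonpositive with probability $1/2$, so it does not dominate the constant benchmark $1/n$ for large $n$.

**Remark 3.6** (About integer coupling.) Integer variables do not contribute to $\rho_t$. If only integer variables, such as on-off decisions, link each recourse stage to the next, then $\rho_t\le k$, however many of them there are. With one criterion, two right-hand side components with a joint density then suffice for (S1).

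## 4 Sharpness

Consider a stage with a density, $s$ rows, and coupling rank $r$ to the next stage. It satisfies (S1) if $s>r+k$, and (S2) if $(r,k)=(0,1)$. In every other case closedness can fail, even with both distributions held fixed. The first construction below builds on the classical example of the two-valued correspondence $\eta\mapsto\{\eta,-\eta\}$, see [17].

**Proposition 4.1** *Let $s,k\ge1$ and $r\ge0$ satisfy $s\le r+k$ and $(r,k)\ne(0,1)$. There are a model satisfying (E), a product $\mu$ of measures with densities, and a benchmark $\nu$ such that*

- *there are $k$ criteria, $s_1=s$ and $\operatorname{rank}T_2=r$;*
- *$N=1$ if $r=0$, while otherwise $N=2$ and stage $2$ satisfies (S1);*
- *$X=[0,1]$ and $C(\mu,\nu)=(0,1]$.*

*In particular, (3) with $g(x)=x$ has no optimal solution. For $r=0$ the model is in standard form, has complete recourse, and has no integer variables.*

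**Proof:** Let $T_1=0$ and $Q_0x=-x\mathbf 1$, and let $z_1$ be uniform on $[0,1]^s$. In each case we construct a function $\Psi(z_1,b,z_2)$, with $b\in\{0,1\}$ and with $z_2$ absent if $r=0$. It will be Lipschitz in $z_1$, uniformly in the other arguments. For every Borel map $\chi:[0,1]^s\to\{0,1\}$, some policy will have recourse cost $\Psi(z_1,\chi(z_1),z_2)$. The benchmark is

$$d=\Psi(z_1,\hat b,z_2),$$

where $\hat b$ is a fair coin independent of $z$.

These properties imply that every $x>0$ is feasible. Divide $[0,1]^s$ into $n^s$ congruent cubes, and let $\chi$ be $1$ on half of each cube and $0$ on the other half. Given $z$, draw $z_1'$ uniformly from the cube containing $z_1$. Then $(z_1',\chi(z_1),z_2)\overset d=(z_1,\hat b,z_2)$, and for large $n$,

$$\Psi(z_1,\chi(z_1),z_2)-x\mathbf 1\le\Psi(z_1',\chi(z_1),z_2)\overset d=d.$$

To exclude $x=0$, we show that its feasibility would yield a Borel map $\chi$ with

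$$(z_1,\chi(z_1))\overset d=(z_1,\hat b). \tag{11}$$

This is impossible, since the graph of $\chi$ has probability $1$ under the first law and $1/2$ under the second. Below, $e_i$ denotes the $i$th unit vector of the appropriate space.

*Case $r=0$.* Here $k\ge\max\{2,s\}$. Write $z_1=(\eta_1,\dots,\eta_s)$ and use nonnegative continuous variables with constraints

$$v_0+v_1-\bar v_1=\eta_1,\qquad v_i-\bar v_i=\eta_i\quad(2\le i\le s).$$

Each $\bar v_i$ has cost vector $\mathbf 1$. The variable $v_i$ has cost vector $q_i$, where $q_0=e_1$, $q_1=e_2$, $q_2=e_1+e_2$, and $q_i=e_i$ for $i\ge3$. Recourse is complete, and (E) holds because costs are nonnegative. Put

$$\Psi(z_1,b)=\eta_1q_b+\sum_{i=2}^s\eta_iq_i .$$

Suppose that a policy for $x=0$ has cost $F\preceq_1d$. Then $F$ is bounded. We have $\mathbf 1^\top F\ge\mathbf 1^\top\Psi(z_1,0)=\mathbf 1^\top\Psi(z_1,1)$, with equality only if $\bar v=0$. By (D2), $F\overset d=d$, and therefore $\bar v=0$ almost surely.

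It follows that $|F_1-F_2|=|v_0-v_1|\le\eta_1$, whereas $|d_1-d_2|=\eta_1$. Equality of the expectations forces $v_0v_1=0$ almost surely. So $F=\Psi(z_1,\chi(z_1))$ for a Borel map $\chi$.

The map $\Psi$ is injective on $\{\eta_1>0\}$, with Borel inverse. Indeed, $\Psi_1-\Psi_2$ determines $b$ and $\eta_1$, and $q_2,\dots,q_s$ are linearly independent. Thus $F\overset d=d$ implies (11).

*Case $r\ge1$.* In stage 1, take variables $b\in\{0,1\}$, $w\in\mathbb R^s$ and $(u,c)\in\mathbb R^r\times\mathbb R^k$, restricted in $Y_1$ by

$$(u,c)=\tfrac14(w,0)+\tfrac b2e_1\in\mathbb R^{r+k}.$$

This uses $s\le r+k$. Put $W_1y_1=w$, $Q_1y_1=c$ and $T_2y_1=(0,u)\in\mathbb R^{1+r}$. For $w=z_1\in[0,1]^s$, the map $(z_1,b)\mapsto(u,c)$ is injective and $u\in[0,3/4]^r$. The vector $c\in[0,1/4]^k$ does not depend on $b$.

In stage 2, take variables $l\in\mathbb Z^r$, $v_0\in\mathbb R$ and $v,\bar v\in\mathbb R_+^r$, with

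$$W_2y_2=(v_0,\ l+v-\bar v),\qquad Q_2y_2=\big(v_0+\mathbf 1^\top(v+\bar v)\big)e_1.$$

The homogeneous system in (E) forces all variables of stage 1 and $v_0$ to vanish, so (E) holds. Also $\rho_2=1<s_2=r+1$. For $z_2=(\zeta,\omega)$, the least total recourse cost compatible with $b$ is

$$\Psi(z_1,b,z_2)=c+\big(\zeta+\phi(\omega-u)\big)e_1,\qquad\phi(p):=\sum_{i=1}^r\operatorname{dist}(p_i,\mathbb Z).$$

To define $\mu_2$, list the dyadic subcubes $D_1,D_2,\dots$ of $[0,1)^r$ in order of nonincreasing size. Draw a level $n\ge0$ with probability proportional to $4^{-rn}$. Then draw a cube $D_J$ of side $2^{-n}$ uniformly, and draw $\omega$ uniformly from $D_J$. Every index has positive probability, $\mathbb EJ<\infty$, and $\omega$ is uniform on $[0,1)^r$. Put $\zeta=(r+3)J+U$, where $U$ is an independent uniform variable on $[0,1]$. Then $z_2$ has a density. We take it independent of $z_1$.

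Suppose that a policy for $x=0$ has cost $F\preceq_1d$, and let $b=\chi(z_1)$ be its binary decision. Then $F\ge\Psi(z_1,\chi(z_1),z_2)$, and hence $F$ is integrable. By periodicity, $\mathbb E\phi(\omega-u)$ is the same for all fixed $u$. So this lower bound has the same expectation as $d$, and (D2) gives

$$F=\Psi(z_1,\chi(z_1),z_2)\ \text{ almost surely},\qquad F\overset d=d.$$

Let $\gamma$ be the difference of the laws of $(u,c)$ for $b=\chi(z_1)$ and for $b=\hat b$. It remains to show that $\gamma=0$.

Since $J=\lfloor\Psi_1/(r+3)\rfloor$, the laws of $F$ and $d$ also agree conditionally on $J=j$. Compare their characteristic functions at $\tau\in\mathbb R^k$ with $\tau_1\notin2\pi\mathbb Z$. The factor contributed by $\zeta$ is nonzero. Cancelling it shows that the continuous periodic function

$$H_\tau(p)=\int e^{\mathrm i\tau^\top c}\,e^{\mathrm i\tau_1\phi(p-u)}\,\gamma(du,dc)$$

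has integral zero over every $D_j$. Hence $H_\tau=0$. Taking its Fourier coefficient at $l\in\mathbb Z^r$ gives

$$\Big(\prod_{i=1}^r2\int_0^{1/2}e^{\mathrm i\tau_1p}\cos(2\pi l_ip)\,dp\Big)\int e^{\mathrm i\tau^\top c-2\pi\mathrm i\,l^\top u}\,\gamma(du,dc)=0.$$

Each factor of the product is the Fourier transform of a nonzero compactly supported function. As a function of $\tau_1$, it is therefore entire and has only countably many zeros. By continuity, the last integral vanishes for all $\tau$ and $l$.

Uniqueness of Fourier transforms on $(\mathbb R/\mathbb Z)^r\times\mathbb R^k$, together with $u\in[0,3/4]^r$, gives $\gamma=0$. Since $(z_1,b)\mapsto(u,c)$ is injective, (11) follows. ∎

**Remark 4.2** (About densities.) In (S1), it is not enough that $\mu_t$ charges no hyperplane. Take the instance with $r=0$, $s=1$, $k=2$. Append any number of rows with cost-free variables of both signs and right-hand sides $\eta_1^2,\eta_1^3,\dots$. Then $s_1$ is arbitrarily large, $\rho_1=2$, and every hyperplane has probability zero. Policies are still functions of $\eta_1$ alone, so $C(\mu,\nu)=(0,1]$.

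**Remark 4.3** (About independence.) A joint density cannot replace stagewise independence, however large $s_1$ is. Let $N=k=2$, $X=\{0\}$ and $T_2=0$. Generate $(J,z_1)$ in the same way as $(J,\omega)$ above, in dimension $s_1$. Put $z_2=(\zeta,U')$ with $\zeta=J+U$ and independent uniform variables $U,U'$. Then $z$ has a density.

Let free continuous variables absorb the right-hand sides, at no cost in stage 1 and at cost $(\zeta,\zeta)$ in stage 2. Add a binary variable $b$ with cost $(b,-b)$ to stage 1. Then (E) holds, $\rho_1=0<s_1$, and $\rho_2=1<s_2$.

Take $d=(\zeta+\hat b,\zeta-\hat b)$. By (D2), a feasible policy $b=\chi(z_1)$ would satisfy $(\zeta,\chi(z_1))\overset d=(\zeta,\hat b)$. The indicator $\chi$ would then have mean $1/2$ on every dyadic cube, contrary to Lebesgue's differentiation theorem. Thus $C(\mu,\nu)=\emptyset$.

Now let $\nu^n$ be the cost distribution obtained when $\chi$ is the $n$th binary digit of the first coordinate. This $\chi$ has mean $1/2$ on all dyadic cubes of level less than $n$, so $\nu^n\to\nu$ in total variation. Yet $C(\mu,\nu^n)=\{0\}$ for all $n$.
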